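\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\alg}{\mathcal{A}}
\newcommand{\modu}{\mathcal{M}}
\newcommand{\ball}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbb{C}^{#1\times #1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Generalization in RKHM: Sharp Rates for the Squared Loss\\ and a Classification of Spectral Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
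Hashimoto, Ikeda, and Kadri stated a generalization bound of order $p/\sqrt n$ for the trace of the squared loss in a reproducing kernel Hilbert $C^*$-module (RKHM) over $p\times p$ matrices. We strengthen this bound and determine how far it extends. For the squared loss, we prove a dimension-free bound over every separable unital $C^*$-algebra with a trace. It improves from $1/\sqrt n$ to $(\log n)/n$ as the training error decreases, and it is optimal up to an absolute constant. We then classify all Lipschitz losses of the singular values of the residual. The bound for the normalized trace is dimension-free exactly for quadratic losses. It costs $\Theta(\sqrt{\log p})$ for even quartic polynomials, and more than every power of $\log p$ for all other losses. For a nonquadratic loss, uniform convergence holds if and only if the von Neumann algebra associated with the trace is of type I.
\end{abstract}

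\section{INTRODUCTION}
Generalization in a reproducing kernel Hilbert space (RKHS) is well understood. On a ball of the space, every Lipschitz loss has a generalization gap of order $1/\sqrt n$ \citep{mohri18}. For smooth losses, the rate approaches $1/n$ when the training error is small \citep{srebro10}.

A reproducing kernel Hilbert $C^*$-module (RKHM) is obtained when the scalars of an RKHS are replaced by a $C^*$-algebra $\alg$. \citet{hik23a} introduced supervised learning in RKHM. Their Proposition 4.4 treats $\alg=\mat p$ and bounds the trace of the generalization gap of $|f(x)-y|_\alg^2$ by $O(p/\sqrt n)$. Later bounds concern the operator norm \citep{hik23b} and the algebra of continuous functions on the torus \citep{hhik26}.

In this paper, we find the optimal form of the trace bound, and we identify the losses and algebras for which such a bound exists. Our contributions are the following.
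\begin{itemize}
\item For the squared loss, we derive a bound with fast rates that holds in finite and infinite dimensions (Theorem~\ref{thm:square}). A lower bound matches it (Proposition~\ref{prop:lower}).
\item We determine all Lipschitz functions $\ell$ for which the normalized trace of $\ell(|f(x)-y|_\alg)$ admits a bound that is constant or polylogarithmic in $p$ (Theorem~\ref{thm:losses}). We also give upper and lower bounds for all Schatten losses (Proposition~\ref{prop:schatten}).
\item We characterize the pairs of a tracial $C^*$-algebra and a Lipschitz function $\ell$ for which the worst-case gap tends to zero (Theorem~\ref{thm:type}).
\end{itemize}

The last two results have no counterpart in RKHS, where the contraction principle treats all Lipschitz losses alike. In RKHM, replacing $\tr|f(x)-y|_\alg^2$ by $\tr|f(x)-y|_\alg$ raises the best coefficient of $1/\sqrt n$ from $p$ to at least $p^{3/2-o(1)}$. The reason is that a matrix coefficient can store a locally decodable code, and every nonquadratic loss can decode it.

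Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:square} and \ref{sec:spectral} treat the squared loss and general spectral losses. Section~\ref{sec:existing} compares the results with earlier work and credits the ideas we use, and Section~\ref{sec:conclusion} states what remains open. The proofs are in Appendix~\ref{ap:proofs}.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{$C^*$-Algebra and Trace}
Throughout, $\alg$ is a separable unital $C^*$-algebra and $|a|_\alg=(a^*a)^{1/2}$. We fix a \emph{tracial state} $\tau$, that is, a positive linear functional with $\tau(1)=1$ and $\tau(ab)=\tau(ba)$. We write $\cN$ for the von Neumann algebra generated by $\alg$ in the GNS representation of $\tau$.

\begin{definition}[Density and entropy]
A \emph{density} is a positive $h\in\alg$ with $\tau(h)=1$. Its \emph{entropy} relative to $\tau$ is $S(h)=\tau(h\log h)\ge0$.
\end{definition}

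For $\alg=\mat p$, we have $\tau=\tr/p$. The density $h=1$ has entropy $0$. For a unit vector $\xi$, the density $h=p\xi\xi^*$ has entropy $\log p$ and satisfies $\tau(ha)=\xi^*a\xi$.

\subsection{Reproducing Kernel Hilbert $C^*$-Module}
Let $k:\mathcal X\times\mathcal X\to\alg$ be a positive definite kernel, so that all matrices $[k(x_i,x_j)]_{i,j}$ are positive. Put $\phi(x)=k(\cdot,x)$. The RKHM $\modu_k$ is the Hilbert $\alg$-module generated by the $\phi(x)$, with $\langle\phi(x)a,\phi(x')b\rangle_k=a^*k(x,x')b$. It satisfies $f(x)=\langle\phi(x),f\rangle_k$, and its norm is $\|f\|_k=\|\langle f,f\rangle_k\|^{1/2}$. We assume that $\modu_k$ is separable and $\phi$ is measurable.

We also use the standard module $\ell^2(\alg)$ of columns $v=(v_j)_{j\ge1}$ for which $\sum_jv_j^*v_j$ converges in norm. Its inner product is $w^*v=\sum_jw_j^*v_j$, and $\ball(\alg)$ denotes its closed unit ball. In particular, $\ball(\mat p)$ is the set of contractions from $\mathbb C^p$ to $\ell^2$.

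\section{SUPERVISED LEARNING WITH THE SQUARED LOSS}\label{sec:square}
\subsection{Problem Setting}
Let $(x,y),(x_1,y_1),\ldots,(x_n,y_n)$ be i.i.d.\ in $\mathcal X\times\alg$. Let $B,D,E>0$, and assume that $\|k(x,x)\|\le D$ and $\|y\|\le E$. Put $\cF=\{f\in\modu_k\mid\|f\|_k\le B\}$ and $M=B\sqrt D+E$. The $\alg$-valued risk and training error are
\[
\cL(f)=\Ex\big[|f(x)-y|_\alg^2\big],\qquad \hat\cL(f)=\frac1n\sum_{i=1}^n|f(x_i)-y_i|_\alg^2 .
\]

\subsection{Generalization Bound}
In the following bound, the density $h$ weights the components of the output. Like $f$, it may depend on the sample.

\begin{theorem}\label{thm:square}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $f\in\cF$ and all densities $h$. Put $r=\tau(h\cL(f))/M^2$, $\hat r=\tau(h\hat\cL(f))/M^2$, and
\[
u=S(h)+\log(1/\delta)+4,\qquad U=u+2\log\min\{n,1/\hat r\}.
\]
Then
\begin{equation}\label{eq:main}
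|r-\hat r|\le\min\bigg\{5\sqrt{\frac un},\ \ 10\sqrt{\frac{\hat rU}{n}}+\frac{16U}{n}\bigg\}.
\end{equation}
\end{theorem}

\begin{example}\label{ex:matrix}
Let $\alg=\mat p$ and $h=1$. The first bound in \eqref{eq:main} reads
\[
\big|\tr(\cL(f)-\hat\cL(f))\big|\le5pM^2\sqrt{(4+\log(1/\delta))/n},
\]
which has the order stated by \citet{hik23a}. The second bound is of smaller order as $\hat r\to0$ and $n\to\infty$. For instance, every $f\in\cF$ that interpolates the sample satisfies
\[
\tr\cL(f)\le16pM^2\,\frac{4+\log(n^2/\delta)}{n}.
\]
Neither bound contains $\log p$.
\end{example}

To prove Theorem~\ref{thm:square}, we first write the residual as a single inner product.

\begin{lemma}\label{lem:linear}
There are a measurable map $(x,y)\mapsto\psi(x,y)\in\ball(\alg)$ and elements $v_f\in\ball(\alg)$, $f\in\cF$, such that $f(x)-y=M\psi(x,y)^*v_f$.
\end{lemma}

We then control the resulting quadratic process by a trace inequality, without using a contraction principle.

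\begin{lemma}\label{lem:relative}
Let $\psi,\psi_1,\ldots,\psi_n$ be i.i.d.\ in $\ball(\alg)$. For $v\in\ball(\alg)$ and a density $h$, put $r=\Ex[\tau(h|\psi^*v|_\alg^2)]$ and $\hat r=\frac1n\sum_i\tau(h|\psi_i^*v|_\alg^2)$, and let $u$ be as above. With probability at least $1-\delta$, for all $v$, $h$, and $\eta\in(0,1]$,
\begin{equation}\label{eq:relative}
|r-\hat r|\le\eta r+\frac{2u+4\log(1+n\eta^2)}{n\eta}.
\end{equation}
On the same event, \eqref{eq:main} holds for all $v$ and $h$.
\end{lemma}

\subsection{Optimality}
The second bound in \eqref{eq:main}, truncated at $1$, has the optimal joint dependence on the sample size, the training error, the entropy, and the confidence. The case $d=1$ below is that of the trace, in any dimension $p$.

\begin{proposition}\label{prop:lower}
Let $\alg=\mat p$, let $d$ divide $p$, and let $n\ge1$, $0\le\rho\le1/4$, and $0<\delta\le2^{-8}$. Put
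\[
V=\log(d/\delta)+\log\min\{n,1/\rho\},\qquad g=\frac1{12}\min\bigg\{1,\ \max\bigg\{\sqrt{\frac{\rho V}n},\frac Vn\bigg\}\bigg\}.
\]
There are a kernel and a distribution, with $B=D=1$ and $y=0$, for which the following event has probability greater than $\delta$: some $f\in\cF$ and some density $h$ with $S(h)=\log d$ satisfy $\tau(h\hat\cL(f))\le\rho$ and $\tau(h\cL(f))=\rho+g$.
\end{proposition}

\section{SUPERVISED LEARNING WITH SPECTRAL LOSSES}\label{sec:spectral}
\subsection{Problem Setting}
In this section $B=D=E=1$, so that $\|f(x)-y\|\le2$. Let $\ell:[0,2]\to\mathbb R$ be Lipschitz. The associated \emph{spectral loss} is $\ell_f(x,y)=\tau(\ell(|f(x)-y|_\alg))$. For matrices, it is the average of $\ell$ over the singular values of the residual. Examples are the Schatten losses $\ell(t)=t^s$ and the spectral versions of the Huber and $\epsilon$-insensitive losses.

\begin{definition}
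Taking the outer supremum over all kernels and distributions as above, we set
\[
\Delta_\ell(\alg,n)=\sup\ \Ex\bigg[\sup_{f\in\cF}\bigg|\Ex[\ell_f(x,y)]-\frac1n\sum_{i=1}^n\ell_f(x_i,y_i)\bigg|\bigg],\qquad
\Lambda_\ell(p)=\sup_{n\ge1}\sqrt n\,\Delta_\ell(\mat p,n).
\]
\end{definition}

Thus $p\Lambda_\ell(p)$ is the best coefficient of $1/\sqrt n$ in a bound for the unnormalized trace. A bound of order $p/\sqrt n$ holds exactly when $\Lambda_\ell$ is bounded.

\subsection{Generalization Bound for Matrix Algebras}
\begin{theorem}\label{thm:losses}
Let $\ell$ be Lipschitz, and let $p\to\infty$.
\begin{enumerate}
\item If $\ell(t)=\beta_0+\beta_1t^2$, then $\Lambda_\ell(p)\le45|\beta_1|$.
\item If $\ell(t)=\beta_0+\beta_1t^2+\beta_2t^4$ with $\beta_2\ne0$, then $\Lambda_\ell(p)=\Theta(\sqrt{\log p})$.
\item For every other $\ell$, $\Lambda_\ell(p)$ grows faster than every power of $\log p$. More precisely, for an absolute constant $c>0$ and all $p\ge p_0(\ell)$,
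\[
\Lambda_\ell(p)\ge\exp\big(c(\log\log p)^2/\log\log\log p\big).
\]
\end{enumerate}
\end{theorem}

The next result gives more information about the third case.

\begin{proposition}\label{prop:schatten}
\begin{enumerate}
\item For every Lipschitz $\ell$, $\Lambda_\ell(p)\le16\Lip(\ell)\,p$.
\item If $\ell(t)=t^{2q}$ with $q\in\mathbb N$, then $\Lambda_\ell(p)\le C_q\,p^{1-1/q}$.
\item If $\ell(t)=t^s$, where $s\ge1$ is not an even integer, then for all large $p$,
\[
\Lambda_\ell(p)\ge\sqrt p\,\exp\big(-C_s\sqrt{\log p\,\log\log p}\big).
\]
\end{enumerate}
\end{proposition}

Part 1 is what the vector-contraction inequality gives. Part 2 improves on it and yields the trace bound $O(p^{2-1/q}/\sqrt n)$, whose case $q=1$ is the rate of \citet{hik23a}.

To prove the lower bounds, we use locally decodable codes whose decoders act by translations.

\begin{definition}
A \emph{$(K,q,N)$-code} consists of an abelian group $G$ of order $N$, elements $g_{i,t}\in G$, and functions $c_{b,t}:G\to\{-1,1\}$, indexed by $1\le i\le K$, $t\in\mathbb Z/q\mathbb Z$, and $b\in\{0,1\}^K$. We require that
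\[
\Pi_{b,i}(z)=\prod_tc_{b,t}(z+g_{i,t})
\]
equals $1$ on all of $G$ if $b_i=0$, and equals $-1$ on exactly half of $G$ if $b_i=1$.
\end{definition}

Appending constant functions $1$ increases $q$ without changing $K$ or $N$. Three known constructions fit this definition: the Hadamard, matching vector, and Reed--Muller codes.

\begin{lemma}\label{lem:codes}
There exist $(K,q,N)$-codes with the following parameters.
\begin{enumerate}
\item $q=2$ and $N=2^{K+1}$, for every $K$.
\item $q=3$, $N=512\cdot511^m$, and $K\ge\exp(c(\log m)^2/\log\log m)$, for every large $m$.
\item $N=(q+1)^{m+1}$ and $K\ge(q/m)^m$, whenever $q+1\ge4$ is a power of $2$ and $m\ge1$.
\end{enumerate}
\end{lemma}

The ability of a loss to read a product of $q$ signs is measured by
\[
\gamma_q(\ell)=\frac1{2q}\bigg(\sum_{\lambda^q=1}\ell(|\lambda-1|)-\sum_{\lambda^q=-1}\ell(|\lambda-1|)\bigg),
\]
where $\lambda$ runs over complex numbers.

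\begin{lemma}\label{lem:reduction}
Suppose that a $(K,q,N)$-code exists with $K\ge2$ and $qN\le p$. Then $\Delta_\ell(\mat p,n)\ge|\gamma_q(\ell)|/8$ for all $n\le K$. In particular, $\Lambda_\ell(p)\ge|\gamma_q(\ell)|\sqrt K/8$.
\end{lemma}

Finally, only polynomials in $t^2$ escape this reduction.

\begin{lemma}\label{lem:mobius}
Let $\ell$ be Lipschitz and $q_0\in\mathbb N$. If $\gamma_q(\ell)=0$ for all $q>q_0$, then $\ell$ is a polynomial in $t^2$ of degree at most $q_0$. If $\ell(t)=t^s$, where $s\ge1$ is not an even integer, then $|\gamma_q(\ell)|\ge c_sq^{-s-1}$ for all $q>s/2$, with $c_s>0$.
\end{lemma}

\subsection{Generalization Bound for General $C^*$-Algebras}
\begin{theorem}\label{thm:type}
Let $\ell$ be Lipschitz. Then $\Delta_\ell(\alg,n)\to0$ as $n\to\infty$ if and only if $\ell(t)=\beta_0+\beta_1t^2$ for some $\beta_0,\beta_1$, or $\cN$ is of type I. In every other case, $\inf_n\Delta_\ell(\alg,n)>0$.
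\end{theorem}

\begin{example}
Let $\alg$ be the reduced $C^*$-algebra of a countable group, with its canonical trace. Then $\cN$ is of type I exactly when the group has an abelian subgroup of finite index \citep{kaniuth69}. For every other group, the quadratic losses are the only Lipschitz spectral losses with uniform convergence.
\end{example}

\section{CONNECTION WITH EXISTING RESULTS}\label{sec:existing}
\subsection{Connection with Bounds for RKHM}
Theorem~\ref{thm:square} strengthens Proposition 4.4 of \citet{hik23a} by giving fast rates, by allowing all densities, and by covering infinite-dimensional algebras. We compare orders in $p$ and $n$, because the constants printed there need correction. That bound vanishes as $D\to0$, although the empirical mean of $|y|_\alg^2$ still fluctuates. Its proof also uses $\tr(a^*b)\le\|a\|\|b\|_{\HS}$, which fails for $a=b=I$, and drops the factor $\Ex[\|\sigma_i\|^2]^{1/2}\ge\sqrt p$ coming from the Rademacher matrices. Restoring both factors gives $p^2/\sqrt n$. Example~\ref{ex:matrix} shows that the announced order is nevertheless correct. By Theorem~\ref{thm:losses}, no argument valid for all Lipschitz spectral losses can prove it.

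\citet[Theorem 4.1]{hik23b} bound $\|\cL(f)\|-\|\hat\cL(f)\|$ by a quantity of worst-case order $\sqrt{p/n}$. The densities $p\xi\xi^*$ in Theorem~\ref{thm:square} bound the larger quantity $\|\cL(f)-\hat\cL(f)\|$ by $O(\sqrt{\log(2p)/n})$.

For image data, \citet{hik23a} propose to take circulant inputs and to enlarge the algebra of coefficients to $\mat p$. Our results quantify the statistical cost of this step. Over the circulant algebra, \eqref{eq:typeI} below gives $\Delta_\ell\le16\Lip(\ell)/\sqrt n$ for every $p$. In contrast, the proof of Lemma~\ref{lem:reduction} uses the linear kernel $x^*x'$, the output $y=I$, and commuting unitary inputs, which are circulant after a unitary change of basis. The lower bounds are therefore caused by the enlargement alone.

\subsection{Connection with Concentration Inequalities and Codes}
The proof of Lemma~\ref{lem:relative} combines the Golden--Thompson argument of \citet{aw02}, the use of $e^t-1-t$ to remove the ambient dimension \citep{hkz12}, and a change of measure in the PAC-Bayesian style \citep{mcallester99}. For matrices, if one accepts an additional $\log p$, estimates of this kind can be obtained from the inequalities of \citet{hkz12} and \citet{minsker17}. The point of Theorem~\ref{thm:square} is that $S(h)$ replaces $\log p$. Fast rates for general smooth losses of scalar predictors, with a factor $\log^3n$, are due to \citet{srebro10}. Proposition~\ref{prop:schatten}(2) adapts the Gaussian smoothing argument of \citet{adenali25}.

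Locally decodable codes were applied to the geometry of tensor products by \citet{bnr12}. \citet{bdg17} showed that they are equivalent to slow uniform convergence for smooth functions on the Boolean cube, and our passage from a code to a generalization gap follows their idea. Encoding parities by cycles, and the special role of even Schatten norms, are familiar from streaming lower bounds \citep{vy11,lw16}. The new steps here are to realize the decoder inside a linear RKHM, using one prescribed loss, and to identify all losses for which this is possible.

\section{CONCLUSION}\label{sec:conclusion}
We obtained an optimal generalization bound for the squared loss in RKHM over tracial $C^*$-algebras. We also classified the spectral losses with polylogarithmic bounds and the algebras with uniform convergence. We have not determined the exact growth of $\Lambda_\ell(p)$ in the third case of Theorem~\ref{thm:losses}. For the trace-norm loss $\ell(t)=t$, it lies between $p^{1/2-o(1)}$ and $O(p)$. Our lower bounds concern guarantees that are uniform over $\cF$, and they do not exclude better guarantees for particular algorithms.

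\appendix
\section*{APPENDIX}

\section{Known Results}\label{ap:known}
In (K1)--(K3), $T$ is a positive tracial functional on a unital $C^*$-algebra, and $a,b$ are self-adjoint.
\begin{description}
\item[(K1)] The Golden--Thompson inequality $T(e^{a+b})\le T(e^ae^b)$ holds \citep{ruskai72}.
\item[(K2)] If $\chi,\varphi$ are continuous and $st\le\chi(s)+\varphi(t)$ for $s,t$ in the spectra of $a,b$, then $T(ab)\le T(\chi(a))+T(\varphi(b))$. This follows by spectral approximation in the GNS representation, since $T(PQ)\ge0$ for projections $P,Q$.
\item[(K3)] If $0\le a\le b$ and $\chi\in C^1[0,\infty)$ is nondecreasing, then $T(\chi(a))\le T(\chi(b))$. Indeed, along $a_t=a+t(b-a)$, the derivative of $T(\chi(a_t))$ is $T(\chi'(a_t)(b-a))\ge0$.
\item[(K4)] Every countably generated Hilbert $\alg$-module embeds in $\ell^2(\alg)$ with its inner product preserved. This is a consequence of Kasparov's stabilization theorem \citep[Chapter 6]{lance95}.
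\item[(K5)] The trace $\tau$ extends to a faithful normal trace on $\cN$. If $\cN$ is of type I, there are a probability measure $\nu$ and a measurable family of unital representations $\pi_\omega:\alg\to\mat{d(\omega)}$, with $d(\omega)<\infty$, such that $\tau=\int d(\omega)^{-1}\tr\circ\pi_\omega\,\mathrm d\nu(\omega)$. Otherwise, $\cN$ has a nonzero central projection $P$ such that $P\cN$ is of type II$_1$, and $P\cN$ contains a unital copy of $\mat p$ for every $p$ \citep[Chapters 6 and 14]{kr86}.
\item[(K6)] Let $\Psi_i$ and $\Phi_i$ be maps from a countable set to $\mathbb R$ and $\mathbb R^J$, with $|\Psi_i(v)-\Psi_i(v')|\le\|\Phi_i(v)-\Phi_i(v')\|_2$. For independent uniform signs, $\Ex\sup_v\sum_i\epsilon_i\Psi_i(v)\le\sqrt2\,\Ex\sup_v\sum_{i,j}\epsilon_{ij}\Phi_i(v)_j$ \citep{maurer16}.
\item[(K7)] If $\theta>1/n$, then $\Pr(\mathrm{Bin}(n,\theta)\ge n\theta)>1/4$ \citep{gm14}. Multinomial counts satisfy $\Pr(N_j>t\text{ for all }j\in J)\le\prod_{j\in J}\Pr(N_j>t)$ \citep{jp83}.
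\item[(K8)] Let $I=\{1,147,365\}\subset\mathbb Z/511\mathbb Z$. There are a generator $\zeta$ of $\FF_{512}^\times$ and a polynomial $Q(X)=\sum_{t=1}^3\alpha_tX^{d_t}$ over $\FF_{512}$ with $Q(1)=1$ and $Q(\zeta^s)=0$ for $s\in I$. For large $m$, there are $K\ge\exp(c(\log m)^2/\log\log m)$ vectors $u_i\in(\mathbb Z/511\mathbb Z)^m$ with $u_i\cdot u_i=0$ and $u_i\cdot u_j\in I$ for $i\ne j$ \citep{grolmusz00,efremenko09}.
\end{description}

\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $\alpha=(B/\sqrt D)^{1/2}$. In the module $\modu_k\oplus\alg$, define
\[
\psi(x,y)=M^{-1/2}\big(\alpha\phi(x),\,E^{-1/2}y^*\big),\qquad v_f=M^{-1/2}\big(\alpha^{-1}f,\,-E^{1/2}1\big).
\]
Both squared norms are at most $(B\sqrt D+E)/M=1$, and the inner product is $(f(x)-y)/M$. Now apply (K4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
First truncate $\psi$, the $\psi_i$, and $v$ to their first $m$ coordinates. Equip $\alg^{m\times m}$ with the trace $T([a_{jl}])=\sum_j\tau(a_{jj})$. Put $X_i=\psi_i\psi_i^*$ and $\Sigma=\Ex[X_i]$. Then $0\le X_i\le1$ and $T(\Sigma)=\Ex[\tau(\psi^*\psi)]\le1$.

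\emph{Step 1: an exponential moment.}
For $|\theta|\le1$, let $Z_i=\theta X_i-(\theta+\theta^2)\Sigma$ and $Y_\theta=\sum_iZ_i$. For either sign of $\theta$ we have $Z_i\le1$, and
\[
\Ex[Z_i]=-\theta^2\Sigma,\qquad \Ex[Z_i^2]=\theta^2\Ex[X_i^2]+(\theta^4-\theta^2)\Sigma^2\le\theta^2\Sigma .
\]
Since $e^t\le1+t+t^2$ for $t\le1$, it follows that $\Ex[e^{Z_i}]\le1$. Applying (K1) and independence $n$ times gives $\Ex[T(e^{Y_\theta})]\le T(1)$. With $\varphi(t)=e^t-1-t\ge0$, we obtain
\[
\Ex[T(\varphi(Y_\theta))]\le-\Ex[T(Y_\theta)]\le n\theta^2 .
\]
Put $c_\theta=6(1+n\theta^2)^2/\delta$. Let $\mathcal E_m$ be the event that $T(\varphi(Y_\theta))\le c_\theta$ for all $\theta=\pm2^{-j}$, $j\ge0$. By Markov's inequality, its complement has probability at most
\[
\frac\delta3\sum_{j\ge0}\min\{n4^{-j},4^j/n\}\le\frac\delta3\cdot\frac83<\delta .
\]

\emph{Step 2: change of density.}
Let $\chi(s)=s\log(1+s)$. For $s\ge0$, we have $\sup_t(st-\varphi(t))=(1+s)\log(1+s)-s\le\chi(s)$. Put $w=vh^{1/2}$, so that $w^*w\le h$. Since $\chi(0)=0$, polynomial approximation and the trace property give $T(\chi(c_\theta ww^*))=\tau(\chi(c_\theta w^*w))$. On $\mathcal E_m$, (K2) and (K3) therefore yield
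\[
c_\theta T(ww^*Y_\theta)\le\tau(\chi(c_\theta h))+c_\theta .
\]
We have $T(ww^*Y_\theta)=n\theta(\hat r-r)-n\theta^2r$. Also $s\log(1+cs)\le s\log(1+c)+s\log s+1/e$ for $s,c\ge0$. Hence
\[
n\theta(\hat r-r)-n\theta^2r\le\log(1+c_\theta)+S(h)+1+1/e\le u+2\log(1+n\theta^2),
\]
where we used $\log7+1+1/e<4$. Taking both signs of $\theta$, with $\eta/2<|\theta|\le\eta$, proves \eqref{eq:relative} for the truncated columns.

The event $\limsup_m\mathcal E_m$ has probability at least $1-\delta$. For fixed $v$ and $h$, the truncated values of $r$ and $\hat r$ converge to the original ones by dominated convergence. Thus \eqref{eq:relative} holds on this event for all $v,h,\eta$.

\emph{Step 3: choice of $\eta$.}
We use $r,\hat r\in[0,1]$ and $2\log(1+t)\le t$ for $t\ge4$. If $u\le n$, then $\eta=\sqrt{u/n}$ gives $|r-\hat r|\le5\sqrt{u/n}$. If $u>n$, this bound is trivial.

Next, put $\kappa=\max\{\hat r,1/n\}$ and $\eta=\min\{1/2,\sqrt{U/(n\kappa)}\}$. Then $1+n\eta^2\le(1+U)/\kappa$, so
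\[
u+2\log(1+n\eta^2)\le U+2\log(1+U)\le2U .
\]
Inserting $r\le\hat r+|r-\hat r|$ in \eqref{eq:relative} gives $|r-\hat r|\le2\eta\hat r+8U/(n\eta)$. Finally, $\eta\hat r\le\sqrt{\hat rU/n}$ and $1/\eta\le2+\sqrt{n\hat r/U}$. For the last inequality, note that $\eta=1/2$ when $\kappa=1/n$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Apply Lemma~\ref{lem:relative} to $\psi_i=\psi(x_i,y_i)$ and $v=v_f$ from Lemma~\ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\mu=\rho+g\le1/3$ and $m=\lfloor1/\mu\rfloor\ge1/(2\mu)$. Let $\mathcal X=\{0,\ldots,m\}^d$. The coordinates $x(s)$ of $x$ are independent, and each takes every value $j\ge1$ with probability $\mu$. Choose mutually orthogonal projections $P_1,\ldots,P_d$ of rank $p/d$, and set
\[
k(x,x')=\sum_{s=1}^d\mathbf 1[x(s)=x'(s)]P_s .
\]
For $j\ge1$, the function $f_{s,j}(x)=\mathbf 1[x(s)=j]P_s$ equals $\phi(x')P_s$ for any $x'$ with $x'(s)=j$, so it has norm $1$. The density $h=dP_s$ has entropy $\log d$. We have $\tau(h\cL(f_{s,j}))=\mu$ and $\tau(h\hat\cL(f_{s,j}))=N_{s,j}/n$, where $N_{s,j}=\#\{i\mid x_i(s)=j\}$. It remains to show that some $N_{s,j}$ is at most $n\rho$ with probability greater than $\delta$.

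Let $\pi=\Pr(\mathrm{Bin}(n,\mu)\le n\rho)$. We have $\Pr(\mathrm{Bin}(n,\rho)\le n\rho)\ge1/4$, by (K7) with $\theta=1-\rho$ if $n\ge2$, and directly if $n=1$. The Cauchy--Schwarz inequality for the likelihood ratio gives
\[
\frac1{16}\le\pi\bigg(1+\frac{g^2}{\mu(1-\mu)}\bigg)^n\le\pi e^{2ng^2/\mu}.
\]
If $\rho\ge V/n$, then $ng^2/\mu\le ng^2/\rho\le V/144$. Otherwise, $ng^2/\mu\le ng\le V/12$. Hence $\pi\ge e^{-V/6}/16$.

Put $\kappa=\max\{\rho,1/n\}$, so that $e^V=d/(\delta\kappa)\ge256$. Then $\mu\le\kappa(1+V/12)\le\kappa e^{V/12}$, and
\[
md\pi\ge\frac{d}{32\kappa}e^{-V/4}=\frac\delta{32}e^{3V/4}\ge2\delta .
\]
By (K7) and independence over $s$, all the $N_{s,j}$ exceed $n\rho$ with probability at most $(1-\pi)^{md}\le e^{-2\delta}<1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Let $\FF$ be a finite field of characteristic $2$, and let $G_0$ be a finite abelian group. Suppose that maps $C_{b,t}:G_0\to\FF$ and elements $g_{i,t}\in G_0$ satisfy
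\begin{equation}\label{eq:decode}
\sum_tC_{b,t}(z+g_{i,t})=b_i\lambda_i(z),\qquad\lambda_i(z)\ne0\quad(z\in G_0).
\end{equation}
Take a nontrivial additive character $\xi:\FF\to\{-1,1\}$. On $G=G_0\times\FF$, put $c_{b,t}(z,\beta)=\xi(\beta C_{b,t}(z))$ and use the shifts $(g_{i,t},0)$. Then $\Pi_{b,i}(z,\beta)=\xi(\beta b_i\lambda_i(z))$, which has the required property. It suffices to arrange \eqref{eq:decode}, with any $q$-element index set for $t$.

(1) Take $\FF=\FF_2$, $G_0=\FF_2^K$, and $C_{b,t}(z)=b\cdot z$. The two shifts are $0$ and the $i$th basis vector.

(2) With the notation of (K8), take $\FF=\FF_{512}$, $G_0=(\mathbb Z/511\mathbb Z)^m$, $C_{b,t}(z)=\alpha_t\sum_jb_j\zeta^{u_j\cdot z}$, and $g_{i,t}=d_tu_i$. The sum in \eqref{eq:decode} is $\sum_jb_j\zeta^{u_j\cdot z}Q(\zeta^{u_j\cdot u_i})=b_i\zeta^{u_i\cdot z}$.

(3) Take $|\FF|=q+1$ and $G_0=\FF^m$. Choose $J\subseteq\FF$ of size $\lceil q/m\rceil$, and enumerate $J^m$ as $z_1,\ldots,z_K$. Interpolation gives a polynomial $Q_b$ with $Q_b(z_i)=b_i$ and total degree at most $m(|J|-1)<q$. For $t\in\FF^\times$, put $C_{b,t}(z)=Q_b(tz)$ and $g_{i,t}=z_i/t$. The sum $\sum_{t\in\FF^\times}t^j$ equals $1$ for $j=0$ and $0$ for $0<j<q$. Hence the sum in \eqref{eq:decode} is $\sum_{t\in\FF^\times}Q_b(z_i+tz)=Q_b(z_i)=b_i$.
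\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
First let $p=qN$. Index an orthonormal basis $e_{z,t}$ by $G\times\mathbb Z/q\mathbb Z$, and define unitaries $w_b$ and $a_i$ by
\[
w_be_{z,t}=c_{b,t}(z)e_{z,t+1},\qquad a_i^*e_{z,t}=e_{z+g_{i,t}-g_{i,t-1},\,t}.
\]
These matrices are real, and the $a_i$ commute with each other. We have
\[
a_i^*w_b\,e_{z+g_{i,t},\,t}=c_{b,t}(z+g_{i,t})\,e_{z+g_{i,t+1},\,t+1}.
\]
Thus $a_i^*w_b$ is a direct sum of signed cycles of length $q$, one for each $z\in G$. The cycle indexed by $z$ has characteristic polynomial $\lambda^q-\Pi_{b,i}(z)$. Since $a_i^*w_b$ is normal, the singular values of $a_i^*w_b-1$ are the numbers $|\lambda-1|$ for the roots $\lambda$ of these polynomials. By the definitions of a code and of $\gamma_q$,
\begin{equation}\label{eq:shatter}
\tau\big(\ell(|a_i^*w_b-1|_\alg)\big)=A-\alpha\gamma_q(\ell)\,b_i,
\end{equation}
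where $\alpha=1$ and $A$ does not depend on $i$ or $b$. For general $p$, take the direct sum of $\lfloor p/(qN)\rfloor$ copies and pad with the identity. Then \eqref{eq:shatter} holds with another constant $A$ and some $\alpha\ge1/2$.

Let $\mathcal X$ be the unitary group of $\alg$, and let $k(x,x')=x^*x'$. The function $f_b=\phi(1)w_b$ has norm $1$ and satisfies $f_b(x)=x^*w_b$. Let $y=1$ and $x=a_i$, where $i$ is uniform on $\{1,\ldots,K\}$. Given the sample, let $b$ be the indicator of the indices that were not drawn if $\gamma_q(\ell)<0$, and of those that were drawn otherwise. By \eqref{eq:shatter}, the risk of $f_b$ exceeds its training error by $\alpha|\gamma_q(\ell)|$ times the fraction of indices not drawn. This fraction has expectation $(1-1/K)^n\ge1/4$. Therefore
\begin{equation}\label{eq:missing}
\Delta_\ell(\alg,n)\ge\alpha|\gamma_q(\ell)|/4\qquad(n\le K).
\end{equation}
Taking $n=K$ gives the bound on $\Lambda_\ell(p)$.
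\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mobius}]
The function $H(\theta)=\ell(|e^{\sqrt{-1}\theta}-1|)$ is even, $2\pi$-periodic, and Lipschitz. Its Fourier coefficients therefore satisfy $\sum_mm^2|\hat H(m)|^2<\infty$, and its Fourier series converges absolutely. Inserting the series gives
\begin{equation}\label{eq:alias}
\gamma_q(\ell)=\frac1{2q}\sum_{j=0}^{2q-1}(-1)^jH(\pi j/q)=2\sum_{j\ge1\text{ odd}}\hat H(jq).
\end{equation}
Let $\mu$ be the M\"obius function. Then
\[
\sum_{d\ge1\text{ odd}}\mu(d)\gamma_{dq}(\ell)=2\sum_{j\ge1\text{ odd}}\hat H(jq)\sum_{d\mid j}\mu(d)=2\hat H(q).
\]
The double series converges absolutely by the Cauchy--Schwarz inequality, because $j$ has $O(j^{1/4})$ divisors. Under the hypothesis, $\hat H(q)=0$ for all $q>q_0$. So $H$ is a polynomial of degree at most $q_0$ in $2-2\cos\theta=|e^{\sqrt{-1}\theta}-1|^2$, which proves the first claim.

For $\ell(t)=t^s$ and $m>s/2$, Cauchy's beta integral and the reflection formula give
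\[
\hat H(m)=\frac{(-1)^m\Gamma(s+1)}{\Gamma(\frac s2+m+1)\Gamma(\frac s2-m+1)}
=-\frac{\Gamma(s+1)\sin(\pi s/2)}{\pi}\cdot\frac{\Gamma(m-\frac s2)}{\Gamma(m+\frac s2+1)}.
\]
These numbers are nonzero, have the same sign, and are of order $m^{-s-1}$. By \eqref{eq:alias}, $|\gamma_q(\ell)|\ge2|\hat H(q)|\ge c_sq^{-s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
\emph{Upper bounds.}
For a fixed density $h$, integrating the first tail bound of \eqref{eq:main} in Lemma~\ref{lem:relative} gives
\begin{equation}\label{eq:mean}
\Ex\Big[\sup_{v\in\ball(\alg)}|r-\hat r|\Big]\le5\sqrt{(S(h)+5)/n}.
\end{equation}
With $h=1$ and $M=2$, Lemma~\ref{lem:linear} yields
\begin{equation}\label{eq:quadratic}
\Delta_{t^2}(\alg,n)\le20\sqrt{5/n}\le45/\sqrt n
\end{equation}
for every $\alg$. This proves part 1.

For $t^4$, we apply \eqref{eq:mean} to the algebra $\mat{p^2}$ and the contractions $\psi\otimes\bar\psi$ and $v\otimes\bar v$, where the bar denotes entrywise conjugation. Let $\xi=p^{-1/2}\sum_je_j\otimes e_j$ and $h=p^2\xi\xi^*$, so that $S(h)=2\log p$. If $a=|\psi^*v|^2$, then $|(\psi\otimes\bar\psi)^*(v\otimes\bar v)|^2=a\otimes\bar a$, and
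\[
\xi^*(a\otimes\bar a)\xi=\frac1p\sum_{j,l}|a_{jl}|^2=\frac1p\tr|\psi^*v|^4 .
\]
Hence $\Lambda_{t^4}(p)\le80\sqrt{2\log p+5}$. Since $\Lambda_\ell$ is a seminorm in $\ell$ that vanishes on constants, the upper bound in part 2 follows.

\emph{Lower bounds.}
In part 2, $\gamma_2(\ell)=2\beta_2\ne0$. Apply Lemma~\ref{lem:reduction} to the first code of Lemma~\ref{lem:codes}, with $K=\lfloor\log_2p\rfloor-2$.

In part 3, Lemma~\ref{lem:mobius} provides $q\ge3$, depending only on $\ell$, with $\gamma_q(\ell)\ne0$. Take the second code with $m=\lfloor\log(p/(512q))/\log511\rfloor$, and pad it to $q$ factors. Then $qN\le p$ and $\log m=\log\log p+O(1)$. Lemma~\ref{lem:reduction} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schatten}]
We may assume that $\ell(0)=0$. By Lemma~\ref{lem:linear}, for the upper bounds it suffices to treat the functions $\psi\mapsto\tau(\ell(2|\psi^*v|))$, $v\in\ball(\mat p)$, for arbitrary i.i.d.\ $\psi_i\in\ball(\mat p)$. By symmetrization, their expected uniform gap is at most $2\Ex[R]/n$, where
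\[
R=\Ex_\epsilon\sup_v\bigg|\sum_{i=1}^n\epsilon_i\tau\big(\ell(2|\psi_i^*v|)\big)\bigg|
\]
and the $\epsilon_i$ are independent uniform signs. Fix the $\psi_i$. Projecting $v$ onto the span of their ranges, we may assume that all matrices are finite.

(1) By Mirsky's inequality for singular values, $a\mapsto\tau(\ell(2|a|))$ is $2\Lip(\ell)/\sqrt p$-Lipschitz in the Hilbert--Schmidt norm. Since $v=0$ is allowed, removing the absolute value in $R$ costs at most a factor $2$. Let the $p\times p$ matrices $\sigma_i$ have independent uniform entries $\pm1\pm\sqrt{-1}$. Then (K6), applied to a countable dense set of $v$, gives
\[
R\le\frac{4\sqrt2\Lip(\ell)}{\sqrt p}\,\Ex\sup_v\operatorname{Re}\tr\bigg(\Big(\sum_i\psi_i\sigma_i\Big)^*v\bigg)\le8\Lip(\ell)\,p\sqrt n .
\]
Here we used $\|v\|_{\HS}^2\le p$ and $\Ex\|\sum_i\psi_i\sigma_i\|_{\HS}^2=2p\sum_i\|\psi_i\|_{\HS}^2\le2np^2$.

(2) Put $X_i=\psi_i\psi_i^*$ and $Q=vv^*$. These are contractions of rank at most $p$. Define
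\[
F_i(Q_1,\ldots,Q_q)=p^{-1}\operatorname{Re}\tr(X_iQ_1\cdots X_iQ_q),
\]
so that $\tau(|\psi_i^*v|^{2q})=F_i(Q,\ldots,Q)$. Let $\nu_Q$ be the law of $(Q+\sigma G_t)_{t=1}^q$, where $p\sigma^2=p^{2/q}$ and all entries of the $G_t$ are independent standard complex Gaussians. Then
\[
\int F_i\,\mathrm d\nu_Q=F_i(Q,\ldots,Q),\qquad \mathrm{KL}(\nu_Q\|\nu_0)=q\|Q\|_{\HS}^2/\sigma^2\le qp^{2-2/q}.
\]
Expand the trace in $F_i$ according to the set of Gaussian factors that occur. Distinct sets give orthogonal terms, and the empty set contributes at most $1$ in modulus. A set of size $j\ge1$ contributes $p^{-1}\sigma^j\tr(A_1G_{t_1}\cdots A_jG_{t_j})$, where each $A_l$ is a contraction of rank at most $p$. Its second absolute moment is $p^{-2}\sigma^{2j}\prod_l\|A_l\|_{\HS}^2\le p^{-2}(p\sigma^2)^j$. Thus
\[
\int F_i^2\,\mathrm d\nu_Q\le1+p^{-2}(1+p^{2/q})^q\le1+2^q .
\]
For $\lambda>0$, let $I_\pm=\int\exp\big(\sum_i(\pm\lambda\epsilon_iF_i-\lambda^2F_i^2/2)\big)\,\mathrm d\nu_0$. Then $\Ex_\epsilon[I_\pm]\le1$. The Donsker--Varadhan inequality gives, for every $Q$,
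\[
\lambda\Big|\sum_i\epsilon_iF_i(Q,\ldots,Q)\Big|\le\frac{\lambda^2n(1+2^q)}2+qp^{2-2/q}+\log(I_++I_-).
\]
Taking the supremum and the expectation, and optimizing $\lambda$, we obtain
\[
R\le4^q\sqrt{2n(1+2^q)(qp^{2-2/q}+\log2)} .
\]

(3) Put $j=\lceil\sqrt{\log p\,\log\log p}\rceil$, $q=2^j-1$, and $m=\lfloor(\log_2p)/j\rfloor-2$. For large $p$, we have $m\ge1$ and $m\log(2m)=O(j)$. The third code of Lemma~\ref{lem:codes} satisfies $qN\le2^{j(m+2)}\le p$ and
\[
K\ge\big(2^j/(2m)\big)^m\ge p\,2^{-3j}(2m)^{-m}=p\,e^{-O(j)} .
\]
Lemmas~\ref{lem:reduction} and \ref{lem:mobius} give $\Lambda_\ell(p)\ge c_sq^{-s-1}\sqrt K/8\ge\sqrt p\,e^{-C_sj}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
For $\ell(t)=\beta_0+\beta_1t^2$, convergence follows from \eqref{eq:quadratic}.

Suppose that $\cN$ is of type I, and take $\pi_\omega$ and $\nu$ from (K5). Applied coordinatewise, $\pi_\omega$ maps $\ball(\alg)$ into $\ball(\mat{d(\omega)})$. It respects inner products and continuous functional calculus. By Lemma~\ref{lem:linear},
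\[
\ell_f(x,y)=\int\frac1{d(\omega)}\tr\ell\big(2|\pi_\omega(\psi(x,y))^*\pi_\omega(v_f)|\big)\,\mathrm d\nu(\omega).
\]
Move the supremum over $f$ inside the integral. For each $\omega$, the gap is at most $2\Lip(\ell)$, and the proof of Proposition~\ref{prop:schatten}(1) also applies to it. Hence
\begin{equation}\label{eq:typeI}
\Delta_\ell(\alg,n)\le\Lip(\ell)\int\min\bigg\{2,\frac{16\,d(\omega)}{\sqrt n}\bigg\}\,\mathrm d\nu(\omega),
\end{equation}
which tends to $0$ by dominated convergence.

Now suppose that neither condition holds. By Lemma~\ref{lem:mobius}, there is $q\ge2$ with $\gamma_q(\ell)\ne0$. Let $P$ be the central projection from (K5), so that $\tau(P)>0$. Given $n$, take the first code of Lemma~\ref{lem:codes} with $K=\max\{n,2\}$, padded to $q$ factors. Embed the $qN\times qN$ unitaries $a_i,w_b$ from the proof of Lemma~\ref{lem:reduction} in $P\cN$, and add $1-P$ to each. On the embedded matrix algebra, $\tau$ is $\tau(P)$ times the normalized trace. We thus obtain unitaries of $\cN$ that satisfy \eqref{eq:shatter} with $\alpha=\tau(P)$.

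Every unitary of $\cN$ has the form $e^{\sqrt{-1}a}$ with $a\in\cN$ self-adjoint. By Kaplansky's density theorem, it is therefore a limit, in the norm $\tau(|\cdot|^2)^{1/2}$, of images of unitaries of $\alg$. The left side of \eqref{eq:shatter} is continuous in the unitaries for this norm. This is clear when $\ell$ is a polynomial in $t^2$, and the general case follows by uniform approximation. Since only finitely many unitaries are involved, \eqref{eq:shatter} can be realized by unitaries of $\alg$ up to an arbitrarily small error. The argument for \eqref{eq:missing} then gives
\[
\Delta_\ell(\alg,n)\ge\tau(P)\,|\gamma_q(\ell)|/4 .
\]
The right side is positive and does not depend on $n$.
\end{proof}

\end{document}
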